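\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{Limits of Prior Ordering in Bayesian Bandits with Exponential Family Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite-horizon bandit with nonnegative discounts, in which one arm has a one-parameter exponential family distribution and the other is an arbitrary independent process. For Bernoulli arms, Yu (2011) showed that a change of prior that preserves the mean cannot lower the value if the density ratio $k$ of the new prior to the old is log-convex. We ask how far this hypothesis can be relaxed. In every family it suffices that $k$ be convex in the natural parameter, or only that $k''\geq-\delta|k'|$, where $\delta$ is the smallest gap between possible observations. Every strategy that is optimal for the old prior then earns at least the old value under the new one. Three results mark the limits: (i) for Bernoulli, Poisson and similar count families, the values are no longer ordered if $\delta=1$ is increased, or if only $k^r$ is convex for some $r>1$; (ii) in every family, the guarantee for the old strategy fails if only $k^r$ is convex; (iii) for a Bernoulli$(p)$ arm, log-convexity on a smooth scale $\eta(p)$ orders the values if and only if $1/p$ and $1/(1-p)$ are convex in $\eta$. The examples use nonmonotone discounts, and most use a nonexchangeable second arm. The constant $\delta=1$ is already sharp for two ordinary Bernoulli arms and three stages.
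\end{abstract}

\section{Introduction}
An experimenter pulls one of two independent arms at each of $n$ stages, learning as she goes, and receives $\sum_{i=1}^n a_iZ_i$. Here $Z_i$ is the $i$th observation and $A_n=(a_1,\ldots,a_n)$ is a nonnegative discount sequence. The largest expected payoff she can obtain is the value of the bandit (Berry and Fristedt 1985). One expects an arm with a given prior mean to be worth more when its prior is more spread out. The difficulty is to say what ``more spread out'' should mean.

Gittins and Wang (1992) proved that the Gittins index of a Bernoulli or normal arm decreases in the weight of its conjugate prior; see also Yao (2006). Herschkorn (1997) asked for a variability ordering of general priors with the same effect. Yu (2011) showed that the value decreases in the conjugate prior weight for exponential families, and answered Herschkorn's question for Bernoulli arms with the relative log-concavity order of Whitt (1985). Specifically, if priors $F$ and $\tilde F$ have the same mean and $k=\dd\tilde F/\dd F$ is log-convex in the success probability $p$, then the value under $\tilde F$ is at least that under $F$. Yu noted that log-convexity in the log odds gives a second, distinct result. He also treated normal arms when one of the two priors is normal. Recently Bayraktar and Wang (2026) worked with arbitrary priors in general exponential families. They compared, in the convex order, the future updates of two posteriors whose log density ratio is concave, and showed that updating preserves convexity.

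This paper looks for the point at which such comparisons stop being true. We first weaken the hypothesis and strengthen the conclusion. Convexity of $k$ is enough, and for discrete observations a definite amount of concavity may be allowed. Moreover, the experimenter need not know that the prior has changed, because her old strategy still earns the old value. This resembles the robustness of hedging under misspecified volatility (El Karoui, Jeanblanc-Picqu\'e and Shreve 1998).

We then construct examples that match these conditions. In the terminology of Borell (1975), convexity of $k^r$ says that $\dd F/\dd\tilde F$ is $s$-concave with $s=-r$, and relative log-concavity is the case $s=0$. For Bernoulli and Poisson arms the ordering of values extends to $s=-1$ and no further. We also determine all smooth scales that can replace $p$ or the log odds in Yu's theorem. These sharpness statements refer to bandits with arbitrary nonnegative discounts and an arbitrary independent second arm.

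Section~2 fixes the setting, and Section~3 proves the sufficient condition. Section~4 gives a three-stage example with two Bernoulli arms. Section~5 establishes sharpness for count families, and Section~6 characterizes the scales. Section~7 has an example for every exponential family. Section~8 lists what remains open.

\section{Preliminaries}
Given $\theta$, observations from arm 1 are i.i.d.\ with law $P_\theta$, whose density is $e^{\theta x-\psi(\theta)}$ relative to a nondegenerate $\sigma$-finite measure $\nu$ on $\mathbf R$. The parameter ranges over the interior $\Theta$ of the natural parameter space, assumed nonempty. The mean $\mu=\mu(\theta)=\psi'(\theta)$ is strictly increasing. A {\it prior} is a probability measure $F$ on $\Theta$ with $E_F|\mu|<\infty$, and its {\it mean} is $E_F\mu$. The {\it gap} of the family is
$$\delta(\nu)=\inf\{|x-y|:\ x,y\in{\rm supp}\,\nu,\ x\neq y\}.$$
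It equals $1$ for Bernoulli and Poisson observations, and $0$ for normal and exponential observations.

The $j$th pull of arm 2 yields $Y_j$, where $Y_1,Y_2,\ldots$ are integrable and independent of $\theta$ and of the observations from arm 1. Their joint law is otherwise arbitrary. A {\it bandit} is a choice of this law and of $A_n$. Write $R(\pi,F)$ for the expected payoff of a strategy $\pi$, which is linear in $F$, and $V(F)=\max_\pi R(\pi,F)$ for the value. Backward induction shows that the maximum is attained. By conditioning on any auxiliary randomization, we may restrict attention to nonrandomized strategies.

Let $\delta\geq0$. Call a locally absolutely continuous function $k$ on an open interval {\it $\delta$-convex} if some version of its derivative satisfies
\begin{equation}
\label{def}
k'(t)\geq\min\left\{e^{\delta(t-s)}k'(s),\ e^{-\delta(t-s)}k'(s)\right\},\quad s<t.
\end{equation}
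For $\delta=0$ this is convexity, and the condition weakens as $\delta$ grows. For $C^2$ functions it is the integrated form of $k''\geq-\delta|k'|$. We use four properties.
\begin{enumerate}
\item[(P1)] A $\delta$-convex function is quasi-convex, i.e., its sublevel sets are intervals. Indeed, $k'(s)\geq0$ implies $k'(t)\geq0$ for $t>s$.
\item[(P2)] If $k$ is $\delta$-convex and $c_1,c_2\geq0$, then so are $c_1k+c_2e^{\delta\theta}$ and $c_1k+c_2e^{-\delta\theta}$. Indeed, both exponentials satisfy (\ref{def}) with a maximum in place of the minimum.
\item[(P3)] If $\eta'>0$ and $\log\eta'$ is $\delta$-Lipschitz, then every convex function $k$ of $\eta(\theta)$ is $\delta$-convex. Indeed, $k'(t)\geq k'(s)\eta'(t)/\eta'(s)$.
\item[(P4)] A continuous function that decreases up to some point and increases afterwards is $\delta$-convex if each of its two branches is.
\end{enumerate}

\section{Monotonicity}
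Theorem~\ref{main} is the result whose limits the later sections explore.

\begin{theorem}
\label{main}
Let $F$ and $\tilde F$ be priors with the same mean. Suppose $\tilde F$ has a density $k$ relative to $F$ that is $\delta(\nu)$-convex on an open interval carrying $F$. Then, in every bandit, every strategy $\pi$ that is optimal for $F$ satisfies
$$V(\tilde F)\geq R(\pi,\tilde F)\geq V(F).$$
\end{theorem}

The proof needs two lemmas. The first concerns a single decision to accept or reject the arm. For convex $k$ it is Lemma~2.2 of Bayraktar and Wang (2026). We need it for quasi-convex $k$.

\begin{lemma}
\label{static}
Let $F$ and $\tilde F$ have the same mean $\bar\mu$, and let $k=\dd\tilde F/\dd F$ be quasi-convex on an open interval carrying $F$. Let $q:\Theta\to[0,1]$ be increasing, let $\lambda\in\mathbf R$, and put $g=(\mu-\lambda)q$. If $E_Fg\geq\max\{0,\bar\mu-\lambda\}$, then $E_{\tilde F}g\geq E_Fg$.
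\end{lemma}
\begin{proof}
Regard $k$ and $q$ as functions of $\mu$. If $\lambda$ is outside the domain of $k$, the hypothesis forces $q=0$ a.s.\ or $q=1$ a.s., and the claim is trivial.

Suppose $k(\lambda)\leq1$. Let $q_-$ and $q_+$ be the infimum and supremum of $q$ on the interval $\{k\leq1\}$, and define the convex function $\chi=q_+(\mu-\lambda)^+-q_-(\lambda-\mu)^+$. Then $g\leq\chi$ on that interval and $g\geq\chi$ outside it. Hence
$$E_F[(k-1)g]\geq E_F[(k-1)\chi]\geq0.$$
The last step is the cut criterion of Karlin and Novikoff (1963): a signed measure that annihilates affine functions and has sign sequence $+,-,+$ is nonnegative on convex functions.

Suppose $k(\lambda)>1$. By quasi-convexity, $(k-k(\lambda))(\mu-\lambda)$ is never positive to the left of a point where it is negative. So there is $q_0\in[0,1]$ such that $(k-k(\lambda))(\mu-\lambda)(q-q_0)\geq0$ everywhere. Take expectations and use $E_F[(k-k(\lambda))(\mu-\lambda)]=(1-k(\lambda))(\bar\mu-\lambda)$. This gives
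$$E_F[(k-1)g]\geq(k(\lambda)-1)\left\{E_Fg-q_0(\bar\mu-\lambda)\right\}\geq0,$$
as claimed.
\end{proof}

The second lemma is a standard likelihood ratio comparison; compare Proposition~2 of Yu (2011). Let $D$ be the interval of all $x$ with $\nu(-\infty,x]>0$ and $\nu[x,\infty)>0$. For $x\in D$ the likelihood $e^{\theta x-\psi(\theta)}$ is bounded in $\theta$. The posterior $F^x$ is therefore a prior in our sense, whether or not $x$ is a possible observation.

\begin{lemma}
\label{lip}
If $\dd G/\dd F$ is increasing, then
$$0\leq V(G)-V(F)\leq(E_G\mu-E_F\mu)\sum_{i=1}^na_i.$$
\end{lemma}
\begin{proof}
We induct on $n$, and prove both bounds for each choice of the first pull. If arm 2 is pulled, condition on $Y_1$. If arm 1 is pulled, couple its observations $X$ under $F$ and $X'$ under $G$ so that $X\leq X'$. Then $\dd G^{X'}/\dd F^X$ is increasing. Apply the induction hypothesis and take expectations.
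\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We induct on $n$, over all priors and all laws of arm 2. The claim is immediate if $n=1$ or if $F$ is degenerate. If $\pi$ starts with arm 2, condition on $Y_1$ and apply the induction hypothesis. Assume, then, that $\pi$ starts with arm 1 and observes $X$. For $\nu$-almost every $x$, its continuation $\pi^x$ is optimal for $F^x$.

Write $\delta=\delta(\nu)$, $a=\sum_{i\geq2}a_i$ and $T=D\cap{\rm supp}\,\nu$. The set $T$ carries $\nu$. Let $\bar\mu$ be the common prior mean, and let $m(x)$ and $\tilde m(x)$ be the means of $F^x$ and $\tilde F^x$. The function $m$ is continuous and strictly increasing on $D$. Define $W$ on $m(D)$ by letting $W(m(x))$ be the value of the last $n-1$ stages under $F^x$.

{\it Step 1: $W$ is convex, with slopes in $[0,a]$.} For $x<y<z$ in $D$, take the mixture of $F^x$ and $F^z$ whose mean is $m(y)$. Its density relative to $F^y$ is a sum of two exponentials, hence convex. By the induction hypothesis its value is at least $W(m(y))$. Its value is also at most the corresponding average of $W(m(x))$ and $W(m(z))$. Lemma~\ref{lip} bounds the slopes.

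{\it Step 2: the end points.} Suppose $D$ has a least element $x$, which is then an atom of $\nu$. Lemma~\ref{static} applies with $\lambda=m(x)$ and $q=P_\theta(X>x)$, because $E_Fg=\bar\mu-\lambda\geq0$. Its conclusion is equivalent to $\tilde m(x)\leq m(x)$. If $D$ has a greatest element $x$, the choice $\lambda=m(x)$ and $q=P_\theta(X=x)$ gives $\tilde m(x)\geq m(x)$.

{\it Step 3: a linear lower bound.} For $x\in T$ we construct a line $\ell_x$ through $(m(x),W(m(x)))$, with slope $s(x)\in[0,a]$, such that
\begin{align}
\label{below}
\ell_x(m(y))&\leq W(m(y))\quad{\rm for\ all\ }y\in T,\\
\label{cont}
R(\pi^x,\tilde F^x)&\geq\ell_x(\tilde m(x))\quad{\rm whenever\ }\pi^x{\rm\ is\ optimal\ for\ }F^x.
\end{align}
Suppose $\tilde m(x)>m(x)$. By Step 2, $x$ is not the least element of $D$. If $\delta>0$, put $x'=x-\delta$, which belongs to $D$. If $\delta=0$, let $x'<x$ be any point of $D$. Choose $\rho\in(0,1)$ so that $\rho\tilde F^x+(1-\rho)F^{x'}$ has mean $m(x)$. Its density relative to $F^x$ has the form $c_1k+c_2e^{(x'-x)\theta}$. This is $\delta$-convex, by (P2) if $\delta>0$ and as a sum of convex functions if $\delta=0$. The induction hypothesis yields
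\begin{align*}
W(m(x))&\leq\rho R(\pi^x,\tilde F^x)+(1-\rho)R(\pi^x,F^{x'})\\
&\leq\rho R(\pi^x,\tilde F^x)+(1-\rho)W(m(x')).
\end{align*}
This is (\ref{cont}) for the line that meets $W$ at $m(x')$ and $m(x)$. If $\delta>0$, that line satisfies (\ref{below}), because $W$ is convex and no point of $T$ lies strictly between $x'$ and $x$. If $\delta=0$, let $x'\uparrow x$ and take the left tangent.

The case $\tilde m(x)<m(x)$ is symmetric. If $\tilde m(x)=m(x)$, take a one-sided tangent and apply the induction hypothesis to $\tilde F^x$ directly.

{\it Step 4: averaging over $X$.} By (\ref{below}), $s(x)$ increases in $x$. Define
$$W^*(\sigma)=\sup_{y\in T}\{\sigma m(y)-W(m(y))\},\quad 0\leq\sigma\leq a.$$
Strategies that use only one arm show that $W(z)\geq\max\{az,-C\}$ for a constant $C$. Thus $W^*$ is finite, convex and lower semicontinuous on $[0,a]$, and so is absolutely continuous. Denote its derivative by $\lambda_\sigma$. By (\ref{below}), the supremum for $\sigma=s(x)$ is attained at $y=x$. Hence $m(x)$ is a subgradient of $W^*$ at $s(x)$, and
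\begin{equation}
\label{layer}
\ell_x(z)=s(x)z-W^*(s(x))=-W^*(0)+\int_0^a(z-\lambda_\sigma)1\{s(x)>\sigma\}\,\dd\sigma.
\end{equation}
Where $\lambda_\sigma$ exists, $s(x)>\sigma$ implies $m(x)\geq\lambda_\sigma$, and $s(x)\leq\sigma$ implies $m(x)\leq\lambda_\sigma$. The increasing function $q_\sigma(\theta)=P_\theta(s(X)>\sigma)$ therefore satisfies
$$E_F[(\mu-\lambda_\sigma)q_\sigma]=E_F(m(X)-\lambda_\sigma)^+\geq\max\{0,\bar\mu-\lambda_\sigma\}.$$
Apply Lemma~\ref{static} for each such $\sigma$ and integrate, using (\ref{layer}) and the integrability of $\lambda_\sigma$. We obtain $E_{\tilde F}\ell_X(\mu)\geq E_F\ell_X(\mu)$. Together with (\ref{cont}), this gives
\begin{align*}
R(\pi,\tilde F)&\geq a_1\bar\mu+E_{\tilde F}\ell_X(\tilde m(X))=a_1\bar\mu+E_{\tilde F}\ell_X(\mu)\\
&\geq a_1\bar\mu+E_F\ell_X(\mu)=a_1\bar\mu+E_FW(m(X))=V(F),
\end{align*}
which completes the induction.
\end{proof}

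For conjugate priors, Theorem~\ref{main} turns monotonicity in the prior weight into a minimax statement. Let $F_\tau$ have Lebesgue density proportional to $\exp\{\tau(\bar\mu\theta-\psi(\theta))\}$, where $\tau>0$ and $\bar\mu\in\mu(\Theta)$. If the natural parameter space is open, then $F_\tau$ has mean $\bar\mu$ (Diaconis and Ylvisaker 1979). For $\tilde\tau<\tau$ the ratio $\dd F_{\tilde\tau}/\dd F_\tau$ is convex.

\begin{corollary}
Suppose the natural parameter space is open. A strategy that is optimal for $F_\tau$ earns at least $V(F_\tau)$ under every $F_{\tilde\tau}$ with $0<\tilde\tau\leq\tau$. It is therefore maximin over these priors.
\end{corollary}

{\bf Remark.} By (P3), convexity of $k$ in the mean $\mu$ suffices for Bernoulli, Poisson and normal arms. For normal arms neither prior has to be normal, which answers the question in Section~7 of Yu (2011).

\section{A three-stage Bernoulli bandit}
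For Bernoulli observations we have $e^\theta=p/(1-p)$ and $\delta(\nu)=1$. Theorem~\ref{three} shows that Theorem~\ref{main} is sharp even when the second arm is an ordinary Bernoulli arm with a prior of its own.

\begin{theorem}
\label{three}
For any $\delta>1$ and $r>1$, each of the following occurs in some bandit with two independent Bernoulli arms and $A_3=(0,0,1)$. All priors have mean $1/2$.
\begin{enumerate}
\item The ratio $\dd\tilde F/\dd F$ is log-convex in $(p/(1-p))^\delta$, hence $\delta$-convex in $\theta$, and yet $V(\tilde F)<V(F)$.
\item The function $(\dd F^*/\dd F)^r$ is convex in $p$, and yet no strategy earns at least $V(F)$ under both $F$ and $F^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $z=p-1/2$. Suppose $\tilde F$ satisfies $E_{\tilde F}z=E_{\tilde F}z^3=0$ and has variance $\tilde v$. Give arm 2 the prior $\tilde F$. Under this prior, one observation moves the mean to $1/2\pm2\tilde v$, and a success together with a failure returns it to $1/2$. If arm 1 also has prior $\tilde F$, the arm that leads after the first pull is thus still weakly best after the second, whichever arm is pulled. Hence $V(\tilde F)=1/2+\tilde v$.

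Now consider the following strategy. Start with arm 1. At stage 2, pull arm 2 after a success and arm 1 after a failure. At stage 3, stay if stage 2 was a success and switch otherwise. Given $p$, its expected payoff is
$$p\left(\frac14+\tilde v+\frac p2\right)+(1-p)\left(p^2+\frac{1-p}2\right)=\frac14+\tilde v+\frac p2+Q,$$
where $Q=(1-p)(z^2-\tilde v)$. So $V(F)>V(\tilde F)$ whenever $E_Fz=0$ and $E_FQ>0$. Note that $E_{\tilde F}Q=0$.

Let $G$ be uniform on $I=\{|z|\leq h\}$, where $0<h<1/2$, and let $v=h^2/3$. Suppose $\kappa$ is positive, continuous and strictly decreasing on $I$, and that
\begin{equation}
\label{J}
J\equiv E_G[\kappa\,(1-p)(z^2-v)]<0.
\end{equation}
Fix $u\in(1/2+h,1)$ and write $z_u=u-1/2$. Let $\tilde H$ equal $(1+b_1z+b_3z^3)G$ on $I$ and have mass $\omega$ at $p=u$. Choose $b_1,b_3$ so that $\tilde H$ annihilates $z$ and $z^3$. These two linear equations are nonsingular and give $b_1,b_3=O(\omega)$, so $\tilde H$ is a positive measure for small $\omega>0$.

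Let $H$ equal $(1+t\kappa)^{-1}\tilde H$ on $I$ and have mass $\omega/2$ at $u$. Then
$$\int z\,\dd H=-tE_G[z\kappa]-\omega z_u/2+O(t^2+|t|\omega),\qquad E_G[z\kappa]<0.$$
By the implicit function theorem this vanishes for some $t\sim c_u\omega$, where $c_u=z_u/(2|E_G[z\kappa]|)$. For this $t$,
$$\int Q\,\dd H=\int Q\,\dd(H-\tilde H)=-\omega\left\{c_uJ+\tfrac12(1-u)(z_u^2-v)\right\}+o(\omega).$$
This is positive if we take $u$ close to $1$ and then $\omega$ small. Normalizing $H$ and $\tilde H$ gives priors with $V(\tilde F)<V(F)$. Their ratio is proportional to $1+t\kappa$, where we set $\kappa(u)=1/t$. For small $\omega$ this value exceeds all values of $\kappa$ on $I$. It remains to choose $\kappa$.

For Part 1 take $\kappa=C-e^{\delta'\theta}$, with $1<\delta'<\delta$ and $C$ large. The signed measure $(1-p)(z^2-v)G$ annihilates $1$ and $e^\theta$. Subtract from $e^{\delta'\theta}$ the affine function of $e^\theta$ that agrees with it at $z=\pm\sqrt v$. By strict convexity the remainder has the sign of $z^2-v$, which proves (\ref{J}). As a function of $\eta=e^{\delta\theta}$, $\kappa$ has second derivative bounded below by a positive constant on $I$. So $\log(1+t\kappa)$ is decreasing and convex in $\eta$ on $I$ when $t$ is small. Since its value at $u$ is larger, it extends to a convex function of $\eta\in(0,\infty)$. The ratio is then $\delta$-convex by (P3).

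For Part 2 take $\kappa=(2-z/h)^{1/r}$. Then
$$J=\frac{h^2}4\int_{-1}^1(2-y)^{1/r}\left(y^2-\frac13\right)\dd y+O(h^3),$$
which is negative for small $h$ by strict concavity. Define $F^*$ by $\dd F^*/\dd F\propto\kappa$. The function $\kappa^r$ is linear and decreasing on $I$ and larger at $u$, so it has a positive convex extension to $(0,1)$. As $\tilde F$ is a proper mixture of $F$ and $F^*$, the mean of $F^*$ is $1/2$. A strategy earning at least $V(F)$ under both would also do so under $\tilde F$, which is impossible.
\end{proof}

\section{Bandits with count observations}
With a general second arm, the ordering of the values themselves breaks down under both relaxations. Theorem~\ref{count} covers the Bernoulli, binomial, Poisson and negative binomial families.

\begin{theorem}
\label{count}
Suppose $\nu$ is carried by $\{0,1,2,\ldots\}$ and has atoms at $0$ and $1$. Let $\delta>1$ and $r>1$. For each condition below there are a bandit and two four-point priors with the same mean such that $V(\tilde F)<V(F)$, while $k=\dd\tilde F/\dd F$ has a positive version on $\Theta$ satisfying that condition.
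\begin{enumerate}
\item $k$ is $\delta$-convex.
\item $k^r$ is convex in $\theta$ and, in the Bernoulli case, also in $p$.
\end{enumerate}
\end{theorem}

We first reduce the problem to a single decision. Call $\phi$ {\it V-shaped} if
$$\phi(z)=\phi(\lambda)+\alpha_+(z-\lambda)^++\alpha_-(\lambda-z)^+$$
for some $\lambda$ and some $\alpha_+,\alpha_->0$. Let $S_N$ be the sum of $N$ observations from arm 1, and put
$$U(F)=E_F\left[\left(E_F[\phi(\mu)\,|\,S_N]\right)^+\right].$$

\begin{lemma}
\label{embed}
Let $F$ and $\tilde F$ have finite support and the same mean. If $U(\tilde F)<U(F)$ for some $N$ and some V-shaped $\phi$, then $V(\tilde F)<V(F)$ in some bandit.
\end{lemma}
\begin{proof}
Rescale $\phi$ so that $\alpha_++\alpha_-=1$. Then $\phi(z)=\max\{z,\lambda\}-\ell(z)$, where $\ell(z)=\alpha_+b+\alpha_-z$ and $b=\lambda-\phi(\lambda)/\alpha_+$. Let the discount sequence consist of $N$ ones, then $M\geq3$ zeros, then a final one. With $\xi\sim{\rm Bernoulli}(\alpha_+)$, define arm 2 by
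$$Y_1=-C,\quad Y_2=\cdots=Y_{M-1}=\lambda,\quad Y_M=-C-\xi,\quad Y_{M+1}=b\xi-C(1-\xi),$$
and $Y_j=-C$ thereafter. Take $C$ large, independently of $M$. Since $\mu$ is bounded, an optimal strategy for either prior pulls arm 1 at the first $N$ stages. Let $m$ be the resulting posterior mean.

Because $Y_1,\ldots,Y_{M-1}$ are constants, the first $N$ observations determine whether a strategy spends all of the next $M$ stages on arm 2. If it does, it learns $\xi$, and its best conditional expected final payoff is
$$\alpha_+\max\{b,m\}+\alpha_-m=\max\{\ell(m),m\}.$$
If it does not, arm 2 offers at most $\lambda$ at the final stage. The conditional expected final payoff is then at most $E[\max\{\mu,\lambda\}\,|\,S_N]$, a quantity no smaller than $m$. By martingale convergence, this bound is approached as $M\to\infty$ by pulling arm 2 once and arm 1 the other $M-1$ times. With $\bar\mu$ the common mean, it follows that
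$$\lim_{M\to\infty}V(F)=N\bar\mu+\ell(\bar\mu)+U(F),$$
and likewise for $\tilde F$. Any sufficiently large $M$ will do.
\end{proof}

The next lemma supplies the priors. Both put almost all their mass on two nearby points, and both have a rare high point. The more dispersed prior also has appreciable mass near zero. That mass makes its posterior mean react strongly to the data, and $\phi$ is chosen so that this reaction cancels the evidence for the high point.

\begin{lemma}
\label{four}
Let $N\geq1$ and $L>1$. Let $\kappa$ be $C^1$ near $1$, with $\kappa(1)=1$ and $\kappa'(1)=K>0$, and suppose
\begin{equation}
\label{crit}
0<\kappa(L)<\frac{(N+K)L^N}{K+NL^N}.
\end{equation}
For all small $d>0$ there are a V-shaped $\phi$ and distributions $H,\tilde H$ of a variable $y\in\{d,1-d,1+d,L\}$, with equal means, such that
\begin{enumerate}
\item $\dd\tilde H/\dd H$ is proportional to $\kappa$ at the three upper points, and is larger at $d$ than at $1-d$;
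\item $E_H[y^N\phi(y)]>0$, whereas $E_{\tilde H}[y^j\phi(y)]<0$ for $0\leq j\leq N$;
\item $E_{\tilde H}[y^N\phi(y)]/E_{\tilde H}[\phi(y)]\to1$ as $d\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Before normalization, give the four points the weights
$$H:\ \left(d^3,\ \tfrac12,\ \tfrac12,\ d^3\right),\qquad
\tilde H:\ \left(\omega,\ \tfrac12\kappa(1-d),\ \tfrac12\kappa(1+d),\ \kappa(L)d^3\right).$$
The mean of $H$ is $\bar y=1+O(d^3)$. Equality of the means determines $\omega=Kd^2+o(d^2)$. This proves Part 1, and both total masses tend to $1$. Define
$$\phi(y)=\frac{(y-1-d)^+}{d^3(L-1-d)}-\frac{\beta(y-\bar y)}{d^2}-\kappa(L)-\zeta,\qquad
\beta=\frac{\kappa(L)(L^N-1)}{N+K},$$
where $\zeta>0$ is a small constant. This function is V-shaped for small $d$.

Consider the expectation of $d^{-2}y^j(y-\bar y)$ as $d\to0$. The points $1\pm d$ contribute $j$ in the limit under $H$, and $j+K$ under $\tilde H$. Under $\tilde H$ the point $d$ contributes $-K$ if $j=0$. All other contributions vanish. Consequently,
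\begin{align*}
E_{\tilde H}[\phi]&\to-\zeta,\\
E_{\tilde H}[y^j\phi]&\to\kappa(L)(L^j-1)-\beta(j+K)-\zeta,\quad 1\leq j\leq N,\\
E_H[y^N\phi]&\to L^N-\kappa(L)\frac{K+NL^N}{N+K}-\zeta.
\end{align*}
Since $(L^j-1)/(L^N-1)\leq j/N\leq(j+K)/(N+K)$, the second limit is at most $-\zeta$, with equality at $j=N$. By (\ref{crit}), the third is positive for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{count}]
For Part 1 take $N=1$ and $\kappa(y)=2-y^{-\delta}$. Then $K=\delta$ and $\kappa(L)<2$, while the right side of (\ref{crit}) tends to $1+\delta>2$ as $L\to\infty$. For Part 2 take $L=2$, $K=2^N$ and $\kappa(y)=\{1+rK(y-1)\}^{1/r}$. Then (\ref{crit}) reads
$$(1+r2^N)^{1/r}<\frac{N+2^N}{N+1},$$
which holds for large $N$. In either case fix $d,H,\tilde H,\phi$ as in Lemma~\ref{four}.

Put $\theta=\log(ty)$ and let $t\downarrow0$. There are positive constants $c,c_0,\ldots,c_N$ such that, at the four points, $\mu(\theta)=ct(y+O(t))$ and
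$$P_\theta(S_N=j)=c_j(ty)^j(1+O(t))\quad(j\leq N),\qquad P_\theta(S_N>N)=O(t^{N+1}).$$
Let $F$ and $\tilde F$ be the images of $H$ and $\tilde H$, after changing the lowest weight of $\tilde H$ by $O(t)$ and renormalizing to make the means of $\mu$ equal. For the V-shaped function $z\mapsto\phi(z/(ct))$ we have
$$U(F)=\sum_j\left(E_F\left[P_\theta(S_N=j)\,\phi\left(\frac{\mu}{ct}\right)\right]\right)^+\geq c_Nt^N\left(E_H[y^N\phi]+O(t)\right).$$
In the same sum for $\tilde F$, the terms with $j\leq N$ vanish for small $t$. Hence $U(\tilde F)=O(t^{N+1})$, and Lemma~\ref{embed} applies.

Finally, take $k$ proportional to $\kappa$ for $y\geq1-d$. For $y\leq1-d$, interpolate the two lowest points by making $k$ (Part 1) or $k^r$ (Part 2) affine in $1/y$. In Part 1 the left branch is decreasing and convex in $\theta$, and the right branch is increasing with $k''=-\delta k'$. So (P4) applies. In Part 2 the branches of $k^r$ are increasing affine functions of $e^{-\theta}$ and $e^\theta$, respectively, and they meet at a minimum. Both exponentials are convex in $\theta$ and, in the Bernoulli case, in $p$.
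\end{proof}

\section{Bernoulli bandits on general scales}
Relative log-concavity depends on the scale on which it is imposed. Yu (2011) found that $p$ and $\log(p/(1-p))$ are both valid scales. Theorem~\ref{scale} identifies all smooth ones.

\begin{theorem}
\label{scale}
Let arm 1 be Bernoulli$(p)$, and let $\eta$ be a $C^1$ function on $(0,1)$ with $\eta'>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Both $1/p$ and $1/(1-p)$ are convex functions of $\eta$.
\item[(b)] The conclusion of Theorem~\ref{main} holds whenever $F$ and $\tilde F$ have the same mean and $\dd\tilde F/\dd F$ is convex in $\eta$.
\item[(c)] $V(F)\leq V(\tilde F)$ in every bandit whenever $F$ and $\tilde F$ have the same mean and $\dd\tilde F/\dd F$ is log-convex in $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\dot\eta=\dd\eta/\dd\theta$. Since $1/p=1+e^{-\theta}$ and $1/(1-p)=1+e^\theta$, condition (a) says that $e^\theta\dot\eta$ increases and $e^{-\theta}\dot\eta$ decreases. That is, $\log\dot\eta$ is $1$-Lipschitz in $\theta$. So (b) follows from (P3) and Theorem~\ref{main}. Clearly (b) implies (c).

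Suppose $1/p$ is not convex in $\eta$. Then $\eta$ is not convex as a function of $-1/p$, and so its graph falls below some tangent to the right of the point of tangency. (Otherwise the slope of a chord would increase with its left end point, which implies convexity.) Thus there are $p_0$ and $L>1$, with $Lp_0<1$, such that
$$\eta(Lp_0)-\eta(p_0)<p_0\eta'(p_0)(1-1/L).$$
Take $N=1$ and $\kappa(y)=\exp\{\epsilon(\eta(p_0y)-\eta(p_0))\}$, so that $K=\epsilon p_0\eta'(p_0)$. The right side of (\ref{crit}) is $1+K(1-1/L)+O(\epsilon^2)$. Hence (\ref{crit}) holds for small $\epsilon>0$.

Let $F$ and $\tilde F$ be the laws of $p=p_0y$ under the distributions of Lemma~\ref{four}, and use the V-shaped function $z\mapsto\phi(z/p_0)$. For small $d$, Parts 2 and 3 of that lemma give $U(F)\geq p_0E_H[y\phi]>0$ and
$$U(\tilde F)=\left(p_0E_{\tilde H}[y\phi]\right)^++\left(E_{\tilde H}[\phi]-p_0E_{\tilde H}[y\phi]\right)^+=0.$$
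The log density ratio is an increasing affine function of $\eta$ at the three upper points, and it is larger at the lowest point than at the next. It therefore extends to a convex function of $\eta$. By Lemma~\ref{embed}, (c) fails.

If $1/(1-p)$ is not convex in $\eta$, apply this construction to the scale $-\eta(1-p)$, and then reflect both priors and the V-shaped function about $1/2$. Reflection leaves $U$ unchanged, so (c) fails again.
\end{proof}

{\bf Remark.} For $C^2$ scales, (a) is the condition
$$-\frac2p\leq\frac{\eta''(p)}{\eta'(p)}\leq\frac2{1-p},\quad 0<p<1.$$
It holds for the probit and complementary log-log scales, on which $p$ and $1-p$ are log-concave. It holds for the Box--Cox scale $(p^b-1)/b$ exactly when $|b|\leq1$. When $p$ is viewed as a distribution function of $\eta$, (a) is the shape constraint that Laha, Miao and Wellner (2021) call bi-$s^*$-concavity, with $s^*=-1$.

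\section{General exponential families}
For the guarantee in Theorem~\ref{main}, the exponent $r=1$ is the largest possible in every family.

\begin{theorem}
\label{all}
For every $\nu$ and every $r>1$, there are four-point priors $F$ and $F^*$ with the same mean, and a bandit, such that $(\dd F^*/\dd F)^r$ is convex on $\Theta$ and some mixture $\tilde F$ of $F$ and $F^*$ has $V(\tilde F)<V(F)$. In particular, no strategy earns at least $V(F)$ under both $F$ and $F^*$.
\end{theorem}
\begin{proof}
Fix $\theta_0<u$ in $\Theta$. Choose $c,c'$ with $\mu(\theta_0)<c<\mu(u)<c'$ that are not atoms of $S_N/N$ for any $N$. Put $q(\theta)=P_\theta(S_N/N\notin[c,c'])$, and $\kappa_i=(2-i)^{1/r}$ for $i=-1,0,1$. As $N\to\infty$, $q(\theta_0)\to1$ and $q(u)\to0$. Since $\kappa_i$ is strictly concave in $i$, we can fix $N$ so that
\begin{equation}
\label{neg}
q(\theta_0)(\kappa_{-1}-2\kappa_0+\kappa_1)+3q(u)(\kappa_{-1}-\kappa_1)<0.
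\end{equation}

For small $h>0$, let $F$ be uniform on the three points $\theta_i=\theta_0+ih$. Let $\phi$ be the V-shaped function with vertex at $\mu(\theta_0)$ whose values $\phi_i=\phi(\mu(\theta_i))$ are
\begin{align*}
\phi_{-1}&=e^{hN(c+c')+N(\psi(\theta_{-1})-\psi(\theta_0))},\\
\phi_0&=-e^{hNc}-e^{hNc'},\qquad \phi_1=e^{N(\psi(\theta_1)-\psi(\theta_0))}.
\end{align*}
By Bayes' formula, $E_F[\phi(\mu)\,|\,S_N]$ is a positive multiple of $(e^{hS_N}-e^{hNc})(e^{hS_N}-e^{hNc'})$. It is almost surely nonzero, and it is positive exactly when $S_N/N\notin[c,c']$.

Let $F^*$ have weights proportional to $\kappa_i$ at $\theta_i$ and to $\omega$ at $u$, where $\omega$ makes the means equal. By dominated convergence, the right derivative of $U((1-\epsilon)F+\epsilon F^*)$ at $\epsilon=0$ is
\begin{equation}
\label{der}
E_{F^*}[q\,\phi(\mu)]-E_F[q\,\phi(\mu)].
\end{equation}
As $h\to0$ we have $(\phi_{-1},\phi_0,\phi_1)\to(1,-2,1)$ and
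$$\omega\sim\frac{h\mu'(\theta_0)(\kappa_{-1}-\kappa_1)}{\mu(u)-\mu(\theta_0)},\qquad
\phi(\mu(u))\sim\frac{3(\mu(u)-\mu(\theta_0))}{h\mu'(\theta_0)}.$$
So (\ref{der}) converges to the left side of (\ref{neg}) divided by $\kappa_{-1}+\kappa_0+\kappa_1$. Fix $h$ and then $\epsilon$ so that $\tilde F=(1-\epsilon)F+\epsilon F^*$ has $U(\tilde F)<U(F)$.

Now give $F$ a very small mass at $u$, and adjust $\omega$ to keep the means equal. The strict inequality persists by continuity. The function $(\dd F^*/\dd F)^r$ is linear and decreasing on the three points $\theta_i$, and very large at $u$. It extends to a positive convex function with two linear pieces that meet at $\theta_1$. Lemma~\ref{embed} completes the proof.
\end{proof}

Rescaling this example shows that the two standard continuous families allow no uniform amount of concavity.

\begin{corollary}
Let $\delta>0$. For exponentially distributed observations, there are priors with the same mean and a $\delta$-convex ratio such that $V(\tilde F)<V(F)$ in some bandit. The same holds for normal observations whose variance is sufficiently small, depending on $\delta$.
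\end{corollary}
\begin{proof}
In the preceding example, each branch of $k=\dd\tilde F/\dd F$ has the form $1-\epsilon+\epsilon l^{1/r}$, where $l$ is affine and bounded away from zero. So $|k''/k'|=(1-1/r)|l'|/l$ is bounded, and (P4) shows that $k$ is $\delta_0$-convex for some finite $\delta_0$. Multiply the observations from both arms by $t>0$. The natural parameter is divided by $t$, and the ratio becomes $t\delta_0$-convex. This operation maps the family of exponential distributions onto itself, and the normal family with variance $1$ onto that with variance $t^2$. Take $t\leq\delta/\delta_0$.
\end{proof}

\section{Discussion}
All our examples have quasi-convex density ratios, so the prior with the smaller value is a mean-preserving spread of the other on the scale of $\mu$. They rely on nonmonotone discount sequences, which both Yu (2011) and Theorem~\ref{main} allow. They do not rule out weaker conditions for two arms with decreasing discounts, and they do not address Herschkorn's conjecture on break-even values.

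Three questions remain. First, the examples in Sections~5--7 use a nonexchangeable second arm. Beyond Theorem~\ref{three}, we do not know whether both arms can be taken from the same family. Second, Theorem~\ref{all} shows that convexity of $k^r$ does not protect the old strategy. For continuous families we have not shown that it also fails to order the two values for every $r>1$. Third, for normal observations with a fixed variance, the largest $\delta$ for which Theorem~\ref{main} holds is finite, but we do not know whether it is zero.

\begin{thebibliography}{99}
\bibitem{BW} E. Bayraktar and Y. Wang, Convex order and preservation of convexity for Bayesian posterior updates, arXiv:2609.05065 (2026).
\bibitem{BF} D. A. Berry and B. Fristedt, {\it Bandit Problems: Sequential Allocation of Experiments}, Chapman and Hall (1985).
\bibitem{Bo} C. Borell, Convex set functions in $d$-space, {\it Period. Math. Hungar.} {\bf 6} (1975) 111--136.
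\bibitem{DY} P. Diaconis and D. Ylvisaker, Conjugate priors for exponential families, {\it Ann. Statist.} {\bf 7} (1979) 269--281.
\bibitem{EJS} N. El Karoui, M. Jeanblanc-Picqu\'e and S. E. Shreve, Robustness of the Black and Scholes formula, {\it Math. Finance} {\bf 8} (1998) 93--126.
\bibitem{GW} J. C. Gittins and Y.-G. Wang, The learning component of dynamic allocation indices, {\it Ann. Statist.} {\bf 20} (1992) 1625--1636.
\bibitem{He} S. J. Herschkorn, Bandit bounds from stochastic variability extrema, {\it Statist. Probab. Lett.} {\bf 35} (1997) 283--288.
\bibitem{KN} S. Karlin and A. Novikoff, Generalized convex inequalities, {\it Pacific J. Math.} {\bf 13} (1963) 1251--1279.
\bibitem{LMW} N. Laha, Z. Miao and J. A. Wellner, Bi-$s^*$-concave distributions, {\it J. Statist. Plann. Inference} {\bf 215} (2021) 127--157.
\bibitem{Wh} W. Whitt, Uniform conditional variability ordering of probability distributions, {\it J. Appl. Probab.} {\bf 22} (1985) 619--633.
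\bibitem{Ya} Y.-C. Yao, Some results on the Gittins index for a normal reward process, {\it IMS Lecture Notes Monogr. Ser.} {\bf 52} (2006) 284--294.
\bibitem{Yu} Y. Yu, Structural properties of Bayesian bandits with exponential family distributions, arXiv:1103.3089 (2011).
\end{thebibliography}

\end{document}
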